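# From Ranks to Slopes: Optimal Early Stopping for Convex Learning Curves

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hyperparameter search draws random configurations, trains each for a while, and abandons most of them early. Its standard model is the non-stochastic infinite-armed bandit. A learner that knows the convergence rate and the optimal loss finds an $O(\varepsilon)$-optimal configuration in $H$ steps, where $H$ is an explicit cost-to-success ratio. Hyperband needs no such knowledge, but it pays at least two logarithmic factors, and its guarantee depends on the slowest configuration. We determine the optimal cost when training has diminishing returns, meaning that the loss curves are convex. The minimax budget at confidence $1-\delta$ is
$$\Theta\big(H\cdot\min\{\log H,\ \log(1/\varepsilon)\}\cdot\log(1/\delta)\big).$$
At fixed accuracy the overhead is therefore constant. By comparison, Hyperband and all other rank-based methods need $\Omega(H\log^2H)$ steps, even on curves that fall linearly and then stay flat. One of our two algorithms depends on the convergence rates of good configurations only. The other attains the optimal simple regret on all power-law instances without knowing the exponents.

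## 1 Introduction

Early stopping is a basic tool of hyperparameter optimization. A tuner samples many configurations, watches their validation losses during training, and moves its budget toward the promising ones. Successive Halving [1] and Hyperband [2] are the standard methods, and they require no model of the learning curves.

This generality has a price. Hyperband divides its budget among logarithmically many brackets, and divides each bracket among logarithmically many elimination rounds. If losses converge like $t^{-1/\alpha}$ and a fraction $x^\beta$ of the configurations is $x$-optimal, its simple regret bound after $T$ steps is $(\log^3T/T)^{1/\max\{\alpha,\beta\}}$, up to iterated logarithms. The lower bounds invoked in [2] concern the stochastic special case and leave these logarithms unexplained. The analysis also charges every configuration the convergence time of the slowest one, and [2] names differing convergence rates as an open direction.

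We address both issues for noiseless learning curves with diminishing returns, the usual assumption in rising bandits [11, 12]. The latest improvement of such a curve limits all its later improvements. Moreover, a bounded curve cannot improve quickly for long. Methods that only rank configurations use neither fact.

Our results are the following.

- **Heterogeneous convergence rates.** We give an index policy, *Harmonic Descent*, that needs $O(H^*\log(1/\varepsilon))$ steps. Here $H^*\le H$ involves the convergence rates of good configurations only (Theorem 1).
- **The minimax budget.** A second algorithm, *Catch-Up Halving*, needs $O(H\log H)$ steps. The better of the two is optimal up to a universal constant (Theorems 2 and 3).
- **Unknown accuracy.** A summability condition characterizes the overheads that one learner can achieve at all accuracies simultaneously (Theorem 4).
- **Separation from Hyperband.** Rank-based methods lose a factor $\log^2H$ against Harmonic Descent (Theorem 5). On power-law instances, Catch-Up Halving matches the rate of a learner that knows the instance (Theorem 6).

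## 2 Related Work

**Successive Halving and Hyperband:** Successive Halving is due to Karnin, Koren and Somekh [3]. Jamieson and Talwalkar [1] analyzed it for non-stochastic losses. Li et al. [2] introduced the infinite-armed model and Hyperband, and theirs is the closest work to ours. ASHA [4] is an asynchronous variant. Related analyses cover stochastic reservoirs [5], multi-fidelity optimization with unknown bias up to logarithmic factors [6], and halving guided by priors [7]. We use the benchmark of [2] and find the exact order of the overhead for convex curves.

**Restart Strategies:** Luby, Sinclair and Zuckerman [8] showed that the best restart strategy minimizes a cost-to-success ratio, and that an unknown runtime distribution costs one logarithmic factor. Streeter [9] extended the ratio characterization to observed learning curves with a known prior. Lemma 1 follows their arguments, and our lower bounds use the accounting over time scales from [8]. Harmonic budget splits also appear in parameter-free optimization [10]. We show that applying harmonic weights to observed slopes removes the logarithm in the running time.

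**Rising and Improving Bandits:** Linear extrapolation of concave rewards goes back to Heidari, Kearns and Roth [11]. It has been used for algorithm selection [12] and with noisy rewards [13]. Competitive ratios are studied in [14, 15], and parametric extrapolation of learning curves in [16]. The guarantees in [11–15] concern finitely many arms. Here the learner must also decide how many arms to open.

## 3 System Model

**Arms and Feedback:** Arms $i=1,2,\dots$ have loss curves $\ell_i:\{1,2,\dots\}\to[0,1]$, drawn independently from an unknown *reservoir*. In each round the learner pulls one arm. The $t$-th pull of arm $i$ reveals $\ell_i(t)$.

**Diminishing Returns:** Every curve is nonincreasing and convex. We set $\ell_i(0)=2$ and define the decrements
$$d_i(0)=2,\qquad d_i(t)=\ell_i(t-1)-\ell_i(t)\quad(t\ge1).$$
Then $d_i(0)\ge d_i(1)\ge\dots\ge0$. Let $\nu_i=\lim_t\ell_i(t)$, and write
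$$\nu^*=\operatorname{ess\,inf}\nu_1,\qquad \Delta_i=\nu_i-\nu^*,\qquad F(x)=\mathbb P(\Delta_1\le x).$$
The *residual* of arm $i$ is $e_i(t)=\ell_i(t)-\nu_i$. The *envelope* is $\gamma(t)=\operatorname{ess\,sup}e_1(t)$.

**Objective:** After at most $T$ pulls the learner recommends an arm $\hat\imath$, and its simple regret is $\mathrm{Regret}=\Delta_{\hat\imath}$. For $\varepsilon\in(0,1/4)$, let $\sigma_\varepsilon$ be the first round in which a loss of at most $\nu^*+4\varepsilon$ is observed. Our algorithms recommend the arm with the smallest observed loss, so $\sigma_\varepsilon\le T$ implies $\mathrm{Regret}\le4\varepsilon$.

**Complexity:** For a nonincreasing function $e$, let $e^{-1}(x)=\min\{t\ge1:e(t)\le x\}$, with $\min\emptyset=\infty$. Let $\Delta\sim F$ be a fresh gap. When $e$ is a residual or the envelope, define
$$\Phi_\varepsilon(e)=\mathbb E\Big[e^{-1}\Big(\tfrac14\max\{\Delta,\varepsilon\}\Big)\Big]=\sum_{t\ge0}\mathbb P\big(\max\{\Delta,\varepsilon\}<4e(t)\big).\tag{1}$$
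Our two benchmarks are
$$H(\varepsilon)=\frac{\Phi_\varepsilon(\gamma)}{F(\varepsilon)},\qquad H^*(\varepsilon)=\inf_{z\ge1}\frac{z}{\mathbb P\big(\Delta_1\le\varepsilon,\ \Phi_\varepsilon(e_1)\le z\big)}.$$
Up to the normalization of $\varepsilon$, $H$ is the quantity that governs the analysis of Hyperband [2].

**Remark:** Taking $z=\Phi_\varepsilon(\gamma)$ gives $H^*\le H$, and the ratio can be arbitrarily large. Suppose half the arms have constant loss $0$ and half have loss $\frac12+\frac12(1-t/R)_+$. Then $H^*\le2$, while $H\ge R$.

The first lemma explains why $H$ represents the cost of an informed search.

**Lemma 1 (Informed search).**

(a) A learner that knows $\nu^*$ and $\gamma$ can achieve $\mathbb E\sigma_\varepsilon\le H(\varepsilon)$.

(b) Let $\Delta\in[0,1]$ have essential infimum $0$, and let $g:\{1,2,\dots\}\to[0,1]$ be convex and decrease to $0$. Consider the reservoir $\ell(t)=\max\{\Delta,g(t)\}$, whose envelope is $g$. For any $\varepsilon>0$ and any learner with budget $T$, the probability that some arm with $\Delta_i\le\varepsilon$ receives at least $g^{-1}(\varepsilon)$ pulls is at most
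$$\frac{T\,F(\varepsilon)}{\mathbb E\,g^{-1}(\max\{\Delta,\varepsilon\})}.$$

*Proof.* (a) Train the arms one after another, and abandon arm $i$ once $\ell_i(t)>\nu^*+\varepsilon+\gamma(t)$. An arm with $\Delta_i\le\varepsilon$ is never abandoned. If arm $i$ passes the test at $t=\gamma^{-1}(\max\{\Delta_i,\varepsilon\}/4)$, then
$$\Delta_i\le\ell_i(t)-\nu^*\le\varepsilon+\tfrac14\max\{\Delta_i,\varepsilon\}.$$
This gives $\ell_i(t)\le\nu^*+4\varepsilon/3$, so the search has succeeded. Wald's identity, applied up to the first arm with $\Delta_i\le\varepsilon$, gives the bound.

(b) Let $R=g^{-1}(\varepsilon)$ and $Z_i=g^{-1}(\max\{\Delta_i,\varepsilon\})\le R$. Let $\chi_{i,t}$ indicate that arm $i$ would receive at least $t$ pulls if its curve were replaced by $g$. This indicator is independent of $\Delta_i$ and nonincreasing in $t$.

If $Z_i\ge t$, the first $t-1$ losses of arm $i$ agree with $g$, so the arm receives a $t$-th pull exactly when $\chi_{i,t}=1$. Hence
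$$T\ge\sum_{t\le R}\mathbb P(Z_1\ge t)\sum_i\mathbb E\chi_{i,t}\ge\mathbb E[Z_1]\sum_i\mathbb E\chi_{i,R}.$$
Since $\Delta_i\le\varepsilon$ implies $Z_i=R$, the probability in question is at most $F(\varepsilon)\sum_i\mathbb E\chi_{i,R}$. ∎

## 4 Algorithm Design

### 4.1 Overview

Hyperband hedges over both the number of arms and the training time. Each of our algorithms hedges over one quantity only. Harmonic Descent hedges over the distance to the best observed loss, and Catch-Up Halving hedges over time. Both give priority to arms with small indices, which removes the need to guess the number of arms.

### 4.2 Harmonic Descent

Let $\rho_k=2(7/8)^k$ for $k\ge0$. In each round the algorithm draws a radius and considers the arms whose current loss is within that radius of the best. It pulls the one with the largest ratio of latest improvement to index.

> **Algorithm 1: Harmonic Descent**
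>
> **Input:** a probability vector $(w_k)_{k\ge0}$. Start with $n_i=0$ for all $i$, and repeat:
>
> 1. Draw a scale $k$ with probability $w_k$.
> 2. Let $b=\min_i\ell_i(n_i)$. Arm $i$ is *eligible* if $\ell_i(n_i)\le b+\rho_k$.
> 3. Pull the eligible arm with the largest score $\min\{d_i(n_i),\rho_k\}/i$, breaking ties by index, and increase its count $n_i$.

Among the unopened arms, only the first needs to be examined.

### 4.3 Catch-Up Halving

Given $T\ge88$, let $B=2^J$ be the largest power of two with $88B\le T$. For $0\le r\le J$, define
$$u_r=\frac1{J+1}+\frac1{(r+1)^2}+\frac1{(J-r+1)^2},\qquad q_r=\Big\lfloor\frac{Bu_r}{2^r}\Big\rfloor,$$
and set $q_r=0$ for $r>J$.

The algorithm groups arms by the time they would need to reach the current best loss at the fastest speed observed. Groups that would need longer receive smaller quotas.

> **Algorithm 2: Catch-Up Halving**
>
> **Input:** budget $T$. Start with $S=\{1,\dots,B\}$. For $j=3,4,\dots$, while $S\ne\emptyset$:
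>
> 1. Bring every arm of $S$ to $t=2^j$ pulls.
> 2. Let $b=\min_{i\in S}\ell_i(t)$ and $D=\max_{i\in S}\big(\ell_i(t/2)-\ell_i(t)\big)$. If $D=0$, stop.
> 3. Put arm $i\in S$ in group $h$, the least integer $h\ge0$ with $\ell_i(t)-b\le2^{h+1}D$.
> 4. In each group $h$, keep the $q_{j+h-3}$ arms of smallest index (all of them if there are fewer). Remove the rest from $S$.

Since $\sum_ru_r<5$, the number of pulls is at most
$$8B+\sum_{j\ge3}\sum_{h\ge0}2^jq_{j+h-3}\le8B+16\sum_r2^rq_r\le88B\le T.$$

## 5 Regret Analysis

### 5.1 Upper Bounds

We first count the pulls that can outrank a given score. The count is controlled by the total distance that a curve falls, regardless of its speed.

**Lemma 2.** For $\rho,\lambda>0$, let
$$V_i(\rho,\lambda)=\#\big\{t\ge0:\ \ell_i(t)\le\nu^*+2\rho,\ \ \min\{d_i(t),\rho\}\ge i\lambda\big\}.$$
Then $\sum_{i\ge1}\mathbb EV_i(\rho,\lambda)\le3\rho F(2\rho)/\lambda$.

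*Proof.* The curves are identically distributed, and $\sum_{i\ge1}\mathbf 1\{y\ge i\lambda\}\le y/\lambda$ for $y\ge0$. Therefore
$$\sum_i\mathbb EV_i(\rho,\lambda)\le\frac1\lambda\,\mathbb E\sum_{t:\ \ell_1(t)\le\nu^*+2\rho}\min\{d_1(t),\rho\}.$$
The inner sum is empty unless $\Delta_1\le2\rho$. When it is nonempty, it runs over all $t\ge t_0$ for some $t_0$. Its first term is at most $\rho$, and the remaining terms sum to at most $\ell_1(t_0)-\nu_1\le2\rho$. ∎

**Theorem 1.** For every reservoir and every $\varepsilon\in(0,1/4)$, Harmonic Descent satisfies
$$\mathbb E\sigma_\varepsilon\le\frac{219\,H^*(\varepsilon)}{\min_{k\in\mathcal K}w_k},\qquad\text{where }\mathcal K=\{k\ge0:\rho_k>4\varepsilon\}.$$

**Remark:** We have $|\mathcal K|\le8\ln(1/\varepsilon)$. Uniform weights on $\mathcal K$ thus give $\mathbb E\sigma_\varepsilon=O(H^*(\varepsilon)\log(1/\varepsilon))$. The overhead does not grow with the training time or with the rarity of good arms.

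*Proof.* Fix $z\ge1$, and call arm $i$ *good* if $\Delta_i\le\varepsilon$ and $\Phi_\varepsilon(e_i)\le z$. Suppose this has probability $p>0$. Let $a$ be the first good arm and $g(t)=\ell_a(t)-\nu^*$. For $k\in\mathcal K$, put
$$m_k=\#\{t\ge0:\ 3\rho_k/4<g(t)\le\rho_k\}.$$

**Step 1: Relating $m_k$ to the benchmark.** If $t$ is counted by $m_k$, then $e_a(t)\ge g(t)-\varepsilon>\rho_k/2$. The $t$-th term of (1) for $e_a$ is then at least $F(2\rho_k)$. Each $t$ is counted for at most three values of $k$, because $(8/7)^3>4/3$. Using also $F(2\rho_k)\ge p$, we obtain
$$\sum_{k\in\mathcal K}m_kF(2\rho_k)\le3z,\qquad\sum_{k\in\mathcal K}m_k\le\frac{3z}p.\tag{2}$$

**Step 2: Phases.** A round is in *phase* $k$ if $\rho_{k+1}<g(n_a)\le\rho_k$ at its start. Every round up to and including $\sigma_\varepsilon$ is in a phase $k\in\mathcal K$. Let $C_k$ count the rounds in phase $k$ in which scale $k$ is drawn.

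Given the curves, the phase of a round is determined before its scale is drawn. So $\mathbb EC_k$ equals $w_k$ times the expected length of phase $k$, and
$$\mathbb E\sigma_\varepsilon\le\sum_{k\in\mathcal K}\mathbb EC_k/w_k.\tag{3}$$

**Step 3: The good arm has a large score.** If $m_k=0$, then $C_k=0$. Otherwise, consider a round counted by $C_k$, and let $t=n_a$. We have $g(t)>7\rho_k/8$ and $g(t+m_k)\le3\rho_k/4$. Convexity gives
$$d_a(t)\ge\frac{\rho_k}{8m_k}.\tag{4}$$
Arm $a$ is eligible because $b\ge\nu^*$. The pulled arm $i$ therefore has score at least $\lambda_k=\rho_k/(8m_ka)$. It also satisfies $\ell_i(n_i)\le b+\rho_k\le\nu^*+2\rho_k$. Each pair $(i,n_i)$ is pulled at most once, so
$$C_k\le m_k+\sum_{i\ne a}V_i(\rho_k,\lambda_k).$$

**Step 4: Taking expectations.** Fix $n$ and condition on a good curve $\ell_n$. This determines the values of $m_k$ and $\lambda_k$ on the event $\{a=n\}$. That event requires that none of the arms $1,\dots,n-1$ be good.

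For $i\ne n$, dropping the requirement on arm $i$ leaves an event that is independent of $\ell_i$ and has probability at most $(1-p)^{(n-2)_+}$. Summing over the $k\in\mathcal K$ with $m_k>0$, Lemma 2 and (2) give
$$\mathbb E\Big[\mathbf 1\{a=n\}\sum_k\sum_{i\ne n}V_i(\rho_k,\lambda_k)\ \Big|\ \ell_n\Big]\le(1-p)^{(n-2)_+}\,24n\sum_km_kF(2\rho_k)\le72zn(1-p)^{(n-2)_+}.$$
Arm $n$ is good with probability $p$, and
$$\sum_{n\ge1}np(1-p)^{(n-2)_+}=p+1+\frac1p\le\frac3p.$$
Together with (2), this yields $\sum_k\mathbb EC_k\le3z/p+216z/p$. Substitute into (3) and take the infimum over $z$. ∎

We now turn to Catch-Up Halving. Let $a$ be the first arm with $\Delta_a\le\varepsilon$, and define
$$N(t)=\#\{i\le a:\ \max\{\Delta_i,\varepsilon\}<4\gamma(t)\}.$$

**Lemma 3.** If $a\le B$ and $N(2^r)\le q_r$ for all $r\ge0$, then Catch-Up Halving observes a loss of at most $\nu^*+4\varepsilon$.

*Proof.* Suppose it does not. Consider a stage $j$ with $a\in S$, and let $t=2^j$ and $G=\ell_a(t)-\nu^*>4\varepsilon$. If $D=0$, convexity makes $\ell_a$ constant from $t$ on, which would give $G=\Delta_a\le\varepsilon$. So $D>0$.

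Let $h$ be the group of $a$, and let $r=j+h-3$. We claim that every arm $i$ in this group satisfies
$$\max\{\Delta_i,\varepsilon\}<4\gamma(2^r).\tag{5}$$

*Case $h=0$.* We have $\gamma(2^r)\ge\gamma(t/2)\ge\max\{D,G-\varepsilon\}$ and $G-\varepsilon>3G/4$. Both $\Delta_i$ and $\varepsilon$ are at most $G+2D$, which is less than $4\gamma(2^r)$.

*Case $h\ge1$.* Here $G\ge\ell_a(t)-b>2^hD$. It follows that $\ell_i(t)\le b+2^{h+1}D<\ell_a(t)+G$, so $\max\{\Delta_i,\varepsilon\}<2G$. By convexity, every decrement of arm $a$ after time $t$ is at most $2D/t$. Thus
$$\gamma(2^r)\ge e_a(t+2^r)\ge G-\varepsilon-2^{h-2}D>G/2.$$

This proves (5). Hence at most $N(2^r)\le q_r$ arms of the group have index at most $a$, and arm $a$ is kept. By induction it survives every stage. This is impossible, since all quotas vanish once $j>J+3$. ∎

**Theorem 2.** For every $\varepsilon\in(0,1/4)$ with $T\ge352\,H(\varepsilon)\log_2T$, Catch-Up Halving satisfies $\mathbb P(\sigma_\varepsilon\le T)\ge1/2$.

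*Proof.* Let $W=\sum_{i\le a}\gamma^{-1}(\max\{\Delta_i,\varepsilon\}/4)$. Then $a\le W$, and $tN(t)\le W$ for every $t$. Wald's identity gives $\mathbb EW=H(\varepsilon)$. Since $B>T/176$ and $J+1\le\log_2T$, with probability at least $1/2$ we have
$$W\le2H(\varepsilon)\le\frac B{J+1}.$$
On this event $a\le B$. The integer $N(2^r)$ is at most $Bu_r/2^r$ for $r\le J$, and it is zero for $r>J$. Lemma 3 applies. ∎

### 5.2 Matching Lower Bounds

The hard instances contain rare arms that follow a common curve for some time and then leave it along a tangent.

**Lemma 4.** Fix an integer $K\ge1$ and a possibly randomized learner with budget $T$. There are $y_1,\dots,y_K\ge0$ with $\sum_jy_j\le2T$ and the following property. For all $j\le K$, $\bar H\ge2^{K+4}$ and $\varepsilon\le2^{-j-3}$, some reservoir with $H(\varepsilon)\le\bar H$ has
$$\mathbb P(\mathrm{Regret}>4\varepsilon)\ge2^{-1-16y_j/\bar H}.$$

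*Proof.* Let $f(t)=\frac12+\frac1{2\min\{t,2^K\}}$. In a reference run, give every arm the curve $f$. Let $M_j$ be the number of arms pulled at least $2^j$ times, and set $y_j=2^j\mathbb EM_j$. An arm pulled $n$ times contributes at most $2n$ to $\sum_j2^jM_j$, so $\sum_jy_j\le2T$.

Now mark each arm independently with probability $\pi=8\cdot2^j/\bar H\le1/2$. Unmarked arms have the curve $f$. Marked arms follow $f$ up to time $2^j$, and afterwards follow
$$\max\Big\{\tfrac12+2^{-j-1}-(t-2^j)2^{-2j-1},\ \ \tfrac12-2^{-j-1}\Big\}.$$
This curve is convex, because its linear piece is tangent to $\frac12+\frac1{2t}$. It is constant from time $3\cdot2^j$ on.

Marked arms are optimal, and unmarked arms have $\Delta>2^{-j-1}\ge4\varepsilon$. We have $\gamma(4\cdot2^j)\le2^{-j-3}$ and $\gamma(4\cdot2^K)=0$. Therefore
$$H(\varepsilon)\le\frac{4\cdot2^j}\pi+4\cdot2^K\le\bar H.$$

Couple this run with the reference run through the learner's random seed. Suppose that neither the $M_j$ arms nor the recommended arm of the reference run is marked. Then the two runs coincide, and the regret exceeds $4\varepsilon$. By Jensen's inequality and $1-\pi\ge4^{-\pi}$, this happens with probability at least
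$$\mathbb E(1-\pi)^{M_j+1}\ge\tfrac12\,4^{-\pi\mathbb EM_j}=2^{-1-16y_j/\bar H}.\qquad∎$$

Let $T^*(\bar H,\varepsilon,\delta)$ be the least budget with which some learner has $\mathrm{Regret}\le4\varepsilon$ with probability at least $1-\delta$ on every reservoir with $H(\varepsilon)\le\bar H$. The learner may know all three parameters.

**Theorem 3.** For $\bar H\ge32$, $\varepsilon\le1/16$ and $\delta\le1/4$,
$$T^*(\bar H,\varepsilon,\delta)=\Theta\big(\bar H\,\min\{\log\bar H,\ \log(1/\varepsilon)\}\,\log(1/\delta)\big),$$
with universal constants. The upper bound is attained without knowing $\bar H$.

*Proof.* For the upper bound, divide the budget equally among $\lceil\log_2(1/\delta)\rceil$ copies of each algorithm. Run the copies on disjoint sequences of arms, with uniform weights on $\mathcal K$ in Harmonic Descent. Recommend the arm with the smallest observed loss. By Theorem 1 with Markov's inequality, or by Theorem 2, the copies of one of the two algorithms succeed independently with probability at least $1/2$ each.

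For the lower bound, apply Lemma 4 with $K=\lfloor\log_2\min\{\bar H/16,\,1/(8\varepsilon)\}\rfloor\ge1$. Some $j$ has $y_j\le2T/K$. A failure probability of at most $\delta$ then requires
$$1+\frac{32T}{K\bar H}\ge\log_2\frac1\delta,$$
and so $T\ge K\bar H\log_2(1/\delta)/64$. ∎

We next consider learners that are given neither a budget nor an accuracy. Write $\varepsilon_j=2^{-j-3}$. A learner has *overhead* $\varphi$ if $\mathbb E\sigma_{\varepsilon_j}\le\varphi(j)H(\varepsilon_j)$ for every reservoir and every $j\ge1$.

**Theorem 4.** Let $\varphi:\{1,2,\dots\}\to(0,\infty)$ be nondecreasing. Some learner has overhead $O(\varphi)$ if and only if $\sum_j1/\varphi(j)<\infty$.

**Remark:** Overhead $O(\log(1/\varepsilon)(\log\log(1/\varepsilon))^2)$ is thus achievable at all accuracies simultaneously, whereas $O(\log(1/\varepsilon))$ is not.

*Proof.* Suppose $\Sigma=\sum_j1/\varphi(j)$ is finite. Let $j(k)$ be the least $j\ge1$ with $\rho_k>4\varepsilon_j$. Each $j$ arises from at most 16 values of $k$. Take $w_k$ proportional to $1/\varphi(j(k))$. Then $w_k\ge1/(16\Sigma\varphi(j))$ whenever $\rho_k>4\varepsilon_j$, and Theorem 1 gives overhead $O(\varphi)$.

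Conversely, after rescaling $\varphi$, suppose a learner has overhead $\varphi$. Fix $K$, and take $T$ so large that $\bar H_j=T/(4\varphi(j))\ge2^{K+4}$ for all $j\le K$. Stop the learner after $T$ pulls and recommend the arm with the smallest observed loss.

By Markov's inequality, $\mathbb P(\mathrm{Regret}>4\varepsilon_j)\le1/4$ whenever $H(\varepsilon_j)\le\bar H_j$. Lemma 4 then forces $y_j\ge\bar H_j/16=T/(64\varphi(j))$. Summing gives $\sum_{j\le K}1/\varphi(j)\le128$ for every $K$. ∎

**Remark 1: Extension to Non-Convex Curves.** The proof of Theorem 1 uses convexity only in (4), and only for the good arm. All other curves may be arbitrary nonincreasing sequences, such as the loss of the best checkpoint so far. More generally, fix $\kappa\ge1$ and count in $H^*$ only the arms with $d(t')\le\kappa d(t)$ for all $t'>t$. Then (4) loses a factor $\kappa$, and Theorem 1 holds with $219\kappa$ in place of $219$.

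**Remark 2: Extension to Unequal Costs.** Suppose a pull of arm $i$ takes a known integer number $c_i\ge1$ of rounds, which need not be consecutive, and the pairs $(c_i,\ell_i)$ are i.i.d. Divide the score of arm $i$ by $c_i$. Lemma 2 remains true when it counts rounds, because $c\sum_i\mathbf 1\{y/c\ge i\lambda\}\le y/\lambda$. In Step 3, $\lambda_k$ is divided by $c_a$, and the good arm uses at most $c_am_k$ rounds. Theorem 1 therefore holds with $c_1\Phi_\varepsilon(e_1)$ in place of $\Phi_\varepsilon(e_1)$ in $H^*$. The costs of the other arms do not enter the bound.

## 6 Comparison with Baselines

The comparisons in this section are analytical. We report no simulations.

### 6.1 Baselines

A learner is *rank-based* if it satisfies two conditions.

- Its pulls depend on the losses only through comparisons between observed values $\ell_i(t)$ and $\ell_{i'}(t)$ at a common $t$.
- It selects a nonempty shortlist of pulled arms in the same way, and recommends the member with the smallest observed loss.

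Successive Halving, Hyperband and ASHA are rank-based for every choice of their parameters.

### 6.2 Piecewise Linear Curves

**Theorem 5.** Let $\varepsilon=1/50$ and $\bar H\ge144$. There is a universal $c>0$ such that every rank-based learner with budget $T\le c\bar H\log^2\bar H$ has $\mathbb P(\mathrm{Regret}>4\varepsilon)\ge5/8$ on some reservoir with $H(\varepsilon)\le\bar H$. Every curve in this reservoir is constant, or linear and then constant.

**Remark:** By Theorem 1, Harmonic Descent solves these instances in $O(\bar H)$ expected pulls.

*Proof.* Let $L=\lfloor\log_2(\bar H/72)\rfloor$. It suffices to treat $T\le2^{L-1}L^2$.

**Step 1: A neglected interval.** Give each arm an independent uniform label $U_i\in[0,1]$. In a reference run, set $\ell_i\equiv U_i$. For $1\le s\le j\le L$, let $M_{s,j}$ count the arms with $U_i\in(2^{-s},2^{1-s}]$ that receive at least $2^j$ pulls. Since $\sum_{s,j}2^jM_{s,j}\le2T$, some pair $(s,j)$ has $2^j\mathbb EM_{s,j}\le4T/L^2$.

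Let $\pi=2^{j-L-3}$, and divide $(2^{-s},2^{1-s}]$ into $1/\pi$ equal intervals. An interval is *hit* if it contains the label of one of these $M_{s,j}$ arms or of the recommended arm. Some interval $I$ is hit with probability at most
$$\pi(\mathbb EM_{s,j}+1)\le\tfrac14+\tfrac18=\tfrac38.$$

**Step 2: The reservoir.** Define
$$\ell_i(t)=\frac{U_i}{100}+\begin{cases}0.1&\text{if }U_i\text{ is below }I,\\ 0.2\,(1-t/2^{j+2})_+&\text{if }U_i\in I,\\ 0.9&\text{if }U_i\text{ is above }I.\end{cases}$$
Arms in $I$ have $\Delta\le0.01\le\varepsilon$, and all other arms have $\Delta\ge0.09>4\varepsilon$. Arms above $I$ have $\Delta/4>0.2\ge\gamma(1)$. The remaining arms have total probability at most $2^{1-s}$, and $\gamma(2^{j+2})=0$. Hence
$$H(\varepsilon)\le\frac{1+8\cdot2^{j-s}}{2^{-s}\pi}\le72\cdot2^L\le\bar H.$$

**Step 3: Coupling.** At times $t\le2^j$, all losses are ordered by label. Arms outside $I$ are ordered by label at all times. If $I$ is not hit, the learner therefore makes the same pulls and selects the same shortlist as in the reference run.

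On this event every observed loss of an arm in $I$ is at least $0.15$. The shortlisted arm with the smallest label lies outside $I$, so it still has the smallest observed loss. It is recommended, and the regret exceeds $4\varepsilon$. ∎

### 6.3 Power-Law Curves

For $\alpha,\beta>0$ and $A\ge1$, let $\mathcal P(\alpha,\beta,A)$ be the class of reservoirs with
$$\gamma(t)\le At^{-1/\alpha}\ \ (t\ge1),\qquad A^{-1}x^\beta\le F(x)\le Ax^\beta\ \ (0<x\le1).$$
Define
$$\psi(T)=\begin{cases}T^{-1/\max\{\alpha,\beta\}}&\text{if }\alpha\ne\beta,\\ (\log T/T)^{1/\alpha}&\text{if }\alpha=\beta.\end{cases}$$

**Theorem 6.** There are $C,c>0$, depending only on $\alpha,\beta,A$, such that the following hold for all $T\ge88$.

(a) On every reservoir in $\mathcal P(\alpha,\beta,A)$, Catch-Up Halving observes a loss of at most $\nu^*+C\psi(T)$ with probability at least $1/2$.

(b) On one reservoir in this class, every learner has $\mathrm{Regret}\ge c\psi(T)$ with probability at least $c$, even if it knows the reservoir.

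**Remark:** Running $k\le T/88$ independent copies gives regret $O(\psi(T/k))$ with probability at least $1-2^{-k}$. For convex curves, the factor $\log^3T$ in the bound of [2] can thus be removed entirely when $\alpha\ne\beta$. When $\alpha=\beta$ one logarithm remains, and an informed learner pays it too.

*Proof.* Write $\theta=\beta/\alpha$.

(a) Let $R=2^m\le B$, to be chosen below, and let $\varepsilon=4AR^{-1/\alpha}$. We show that a loss of at most $\nu^*+4\varepsilon$ is observed with probability at least $1/2$. We may assume $\varepsilon<1/4$. Note that $N(t)=0$ for $t\ge R$.

Let $n=\lceil2/F(\varepsilon)\rceil$, so that $\mathbb P(a>n)\le e^{-2}<1/4$. For $r<m$, the number of $i\le n$ with $\Delta_i<4\gamma(2^r)$ is binomial with mean at most $\mu_r=3A^22^{\theta(m-r)}$. By Chebyshev's inequality, it exceeds $(1+x)\mu_r$ with probability at most $1/(x^2\mu_r)$. For a large constant $x$, these probabilities sum to at most $1/4$.

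So there is a constant $C_1$ such that, with probability at least $1/2$,
$$a\le C_1R^\theta,\qquad2^rN(2^r)\le C_1R^\theta2^{(1-\theta)r}\quad\text{for all }r<m.$$
Let $\eta>0$ be a small constant, and take $R$ to be the largest power of two allowed by the relevant row.

| Case | Condition on $R$ | Resulting bound on $2^rN(2^r)$ | Term of $u_r$ used |
|---|---|---|---|
| $\theta>1$ | $R^\theta\le\eta B$ | $C_1\eta B\,2^{-(\theta-1)r}$ | $(r+1)^{-2}$ |
| $\theta=1$ | $R\le\eta B/(J+1)$ | $C_1\eta B/(J+1)$ | $(J+1)^{-1}$ |
| $\theta<1$ | $R\le\eta B$ | $C_1\eta^\theta B\,2^{-(1-\theta)(J-r)}$ | $(J-r+1)^{-2}$ |

If no such $R\ge1$ exists, then $T$ is bounded by a constant and the claim is trivial. Otherwise, for small enough $\eta$, each row gives $a\le B$ and $2^rN(2^r)\le Bu_r$. Lemma 3 applies, and $4\varepsilon=O(\psi(T))$.

(b) Take $F(x)=x^\beta$ and $\ell(t)=\max\{\Delta,t^{-1/\alpha}\}$. For an even integer $R$, extend the learner by pulling its recommended arm $R$ more times. Apply Lemma 1(b) with $\varepsilon=R^{-1/\alpha}$. In its notation, $\mathbb P(Z_1\ge t)\ge t^{-\theta}$ for $t\le R$, so
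$$\mathbb P\big(\mathrm{Regret}\le R^{-1/\alpha}\big)\le\frac{T+R}{Q(R)},\qquad Q(R)=\sum_{t=1}^R(R/t)^\theta.$$

The terms with $t\le R/2$ are each at least $2^\theta$, and together they make up at least half of $Q(R)$. Hence $Q(R)-R\ge2\xi Q(R)$, where $\xi=(1-2^{-\theta})/4$. Let $R$ be the least positive even integer with $Q(R)\ge T/\xi$. The displayed probability is then at most $1-\xi$.

Finally, $Q(R)\ge\max\{R,R^\theta\}$ always, and $Q(R)\ge R\ln R$ when $\theta=1$. Thus $R^{-1/\alpha}=\Omega(\psi(T))$. ∎

## 7 Conclusion

We determined the minimax budget of the non-stochastic infinite-armed bandit with convex learning curves. The optimal overhead is $\min\{\log H,\log(1/\varepsilon)\}$ in general and a constant on power-law instances. Attaining it requires the numerical values of the losses, since rank-based methods pay $\log^2H$ even at fixed accuracy. Our guarantees assume exact observations and diminishing returns, whereas Hyperband needs only convergence. The optimal overhead when slopes must be estimated from noisy losses remains open.
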